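# Median Matrix Completion: from Optimality back to Embarrassment

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Mao and Wong (2020) estimate a low-rank median matrix by repeatedly fitting penalized least squares to pseudo data. We ask whether further repetitions can make a good estimator worse. Let the target be an $n\times n$ matrix of rank $r$ with entries in $[-1,1]$. The same $N$ observations are used in every round, and each fit restricts the entries to $[-b,b]$, where $1\le b\le\infty$. For $b=1$ we prove that the refinement reaches the minimax rate $rn/N$ from any start and keeps it forever. For general $b$ and a rate-optimal start, the worst-case excess risk averaged over $T\ge\log n$ rounds has exact order
$$
\frac{rn}{N}\,\min\Big\{T,\ b,\ \Big(\frac Nn\Big)^{1/4},\ \Big(\frac N{rn}\Big)^{1/2}\Big\}.
$$
Under a loose bound, the risk therefore grows linearly in the number of rounds until it saturates. Clipping the final output does not undo the damage: the squared error can still be of order $r^{1.26}n/N$ or larger.

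## 1 Introduction

Matrix completion (MC) estimates a low-rank matrix $A_\star$ from noisy observations of some of its entries. In the trace regression formulation, one observes independent pairs $(X_k,Y_k)$ with
$$
Y_k=\operatorname{tr}(X_k^\top A_\star)+\varepsilon_k,\qquad k=1,\dots,N,\tag{1.1}
$$
where $X_k$ is a random element of $\{e_ie_j^\top\}$. Under heavy-tailed noise it is natural to identify $A_\star$ as the entrywise median and to use the absolute deviation loss.

Liu, Mao and Wong (2020), henceforth LMW, avoid minimizing this non-smooth loss directly. They move each fitted value by a fixed amount toward its observation, fit penalized least squares to these *pseudo data*, and repeat.

Two inputs of their procedure look harmless. One is the number of rounds. In their MovieLens-100K experiment the stopping rule is not triggered, so this number is a cap set by the user. The other is the bound on the entries imposed in each fit. A tight bound is often unknown, and solvers such as Soft-Impute (Mazumder et al., 2010) impose none. We show that the two inputs act as substitutes, and that optimality is lost when both are large.

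### 1.1 Related Work

Elsener and van de Geer (2018) and Alquier et al. (2019) analyzed the penalized least absolute deviation estimator over a fixed box. They obtained the rate $rn/N$ up to a logarithm. This rate is minimax (Koltchinskii et al., 2011), and Liu and Weng (2024) removed the logarithm for several related estimators. For Lipschitz losses, nuclear norm control alone gives the slow rate $\sqrt{rn/N}$ (Foygel and Srebro, 2011).

Pseudo data were used for the Huber loss by Wong and Lee (2017) and for sparse quantile regression by Chen et al. (2020). Theorem 2 of LMW asserts doubly exponential convergence from a consistent start, over a fixed box. Its proof takes a union bound over an exponentially large net, with only a polynomially small bound for each point. We could not complete that step and do not use the theorem.

Geometric convergence to statistical precision was established for smooth losses by Agarwal et al. (2012). For dense random designs, Shen et al. (2023) showed that noise smooths the absolute loss enough for constant-step subgradient methods to converge geometrically. Our main lemma exploits the same effect under entrywise sampling.

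Our lower bounds are related to the role of joint incoherence in robust principal component analysis (Candès et al., 2011; Chandrasekaran et al., 2011; Chen, 2015). That literature shows that large entries in the product of the singular vector matrices obstruct exact recovery with an $\ell_1$ loss. We also use the golfing scheme of Gross (2011), with the row norms of Chen (2015), and a known low-rank matrix with a Hadamard sign pattern (see Forster, 2002).

### 1.2 Our Goal and Contributions

Our goal is to describe the whole course of the refinement on one reused sample, without incoherence or moment assumptions.

1. With a tight entrywise bound, no initial estimator is needed. Every iterate after a logarithmic number of rounds is minimax optimal (Theorem 1).
2. We give matching upper and lower bounds on the risk as a function of the number of rounds and the entrywise bound (Theorem 2). To our knowledge, the deterioration of the refinement over time has not been studied before.
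3. The bound cannot be imposed afterwards. Clipping the output still loses a power of the rank (Theorem 3).

## 2 Model and Algorithms

### 2.1 The Median Estimator

All matrices are $n\times n$ unless stated otherwise. Write $A(X)=\operatorname{tr}(X^\top A)$ and
$$
\langle A,B\rangle=\frac1{n^2}\sum_{i,j}A_{ij}B_{ij},\qquad |A|_p^p=\frac1{n^2}\sum_{i,j}|A_{ij}|^p,\qquad |A|_N^2=\frac1N\sum_kA(X_k)^2 .
$$
We denote by $\|A\|$ and $\|A\|_*$ the spectral and nuclear norms **of $A/n$**. Thus
$$
\|A\|\le|A|_2\le\|A\|_*\le\sqrt{\operatorname{rank}A}\,|A|_2,\qquad |A|_\infty\le n\|A\|,\qquad \langle A,B\rangle\le\|A\|\|B\|_* .
$$
Let $\mathcal B(b)=\{A:|A|_\infty\le b\}$. After rescaling, the target lies in $\mathcal A_r=\{A\in\mathcal B(1):\operatorname{rank}A\le r\}$.

The excess risk of $A$ is
$$
\mathcal E(A)=\mathbb E\{|Y-A(X)|-|Y-A_\star(X)|\}=\mathbb E\,\rho\big((A-A_\star)(X)\big),
$$
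where $\rho(x)=\mathbb E(|\varepsilon-x|-|\varepsilon|)$. The median estimator is
$$
\widehat A\in\arg\min_{A\in\mathcal B(b)}\ \frac1N\sum_k|Y_k-A(X_k)|+\lambda'\|A\|_* .\tag{2.1}
$$

### 2.2 Refinement Paths

**Algorithm 1.** Start from $A^{(0)}\in\mathcal B(n^2)$. For $t=1,2,\dots$:

1. Set $s_{t,k}=\operatorname{sign}\{Y_k-A^{(t-1)}(X_k)\}$, allowing any value in $[-1,1]$ at a tie.
2. Form the pseudo data $\widetilde Y_{t,k}=A^{(t-1)}(X_k)+\eta_ts_{t,k}$.
3. Compute
$$
A^{(t)}\in\arg\min_{A\in\mathcal B(b)}\ \frac1{2N}\sum_k\{\widetilde Y_{t,k}-A(X_k)\}^2+\lambda\|A\|_* .\tag{2.2}
$$

This is the refinement of LMW with the penalty held fixed. They take $\eta_t=1/\{2\widehat f^{(t)}(0)\}$, where $\widehat f^{(t)}$ is a kernel estimate of the noise density.

We call any resulting sequence a *path*, and write $\bar A^{(T)}=T^{-1}\sum_{t=1}^TA^{(t)}$. The start, the steps and the tie-breaking may depend on the data in any way.

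If $\lambda'=\lambda/\eta$, the optimality condition of (2.1) supplies signs for which $\widehat A$ is a fixed point of the iteration with step $\eta$. Statements about all paths therefore cover $\widehat A$ as well.

### 2.3 The Idea of Deterioration

The following heuristic is made rigorous in Section 4 and the appendix. Split the rows and columns into a small group, of relative size $\alpha$, and a large group. In the basis of normalized group indicators, compare
$$
\frac{A_\star}n=\sigma\begin{pmatrix}0&1\\1&2\end{pmatrix}\qquad\text{and}\qquad\frac Bn=\sigma\begin{pmatrix}1/2&1\\1&2\end{pmatrix}.
$$
Their nuclear norms are $2\sqrt2\sigma$ and $2.5\sigma$. They differ by a spike of height about $\sigma/\alpha$ on a fraction $\alpha^2$ of the entries. The spike costs about $\sigma\alpha$ in absolute deviation and saves about $\sigma\lambda$ in penalty. So $B$ is preferred when $\alpha$ is a small multiple of $\lambda$.

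A least squares fit resists the spike, but only relative to the previous iterate. The spike therefore grows by a bounded amount in each round. Its height is limited by $T$, by $b$, and by the requirement that $A_\star$ be bounded.

## 3 Theoretical Guarantee

Put $\delta=\sqrt{n/N}$. We impose four conditions.

**(C1)** The sampling probabilities satisfy $\underline c/n^2\le\pi_{ij}\le\bar c/n^2$, and $n\log^2n\le N\le n^2$.

**(C2)** The noise is i.i.d., independent of the design, and has median zero. Its density satisfies $f\le\bar f$ everywhere and $f\ge\underline f>0$ on $[-1,1]$.

**(C3)** All steps lie in $[\underline\eta,\bar\eta]$, where $\underline\eta>0$ and $\bar\eta\bar f<1$.

**(C4)** The penalty satisfies $C_0\delta\le\lambda\le r^{-1/2}$ for a sufficiently large constant $C_0$.

Condition (C3) admits the ideal step $1/\{2f(0)\}$ whenever $f(0)>\frac12\sup f$. This includes every bounded symmetric unimodal density. An estimate of $f(0)$ is admissible once it is truncated to a compact subset of $(\bar f/2,\infty)$, and it need not be consistent.

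Constants depend only on those in (C1)–(C3). *With high probability* (w.h.p.) means with probability at least $1-C/n$. We measure the error of a matrix by
$$
e(A)=|A-A_\star|_N^2+|A-A_\star|_2^2+\lambda\|A-A_\star\|_* .
$$

**Theorem 1 (Tight bound).** *Assume (C1)–(C4), $A_\star\in\mathcal A_r$ and $b=1$. W.h.p., every path started in $\mathcal B(1)$ satisfies*
$$
e(A^{(t)})\le C\{(1-c)^t+r\lambda^2\}\qquad\text{for all }t\ge1 .
$$

With $\lambda=C_0\delta$, the minimax rate is reached after $O(\log(N/(rn)))$ rounds, even from the zero matrix. No later round can spoil it.

For general $b$, define
$$
m(T,b)=\min\{T,\ b,\ \lambda^{-1/2},\ (r\lambda^2)^{-1/2}\}.
$$

**Theorem 2 (Repeated refinement).** *Assume (C1)–(C4), and fix $T\ge1$ and $1\le b\le\infty$. Write $m=m(T,b)$.*

*(i) For each $A_\star\in\mathcal A_r$, w.h.p. every path satisfies*
$$
\mathcal E(\bar A^{(T)})\le\frac1T\sum_{t=1}^T\mathcal E(A^{(t)})\le C\Big\{\frac{e(A^{(0)})}T+m(T+\log n,b)\,r\lambda^2\Big\}.
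$$

*(ii) If $r\ge2$, there is $A_\star\in\mathcal A_r$ for which, w.h.p., every path with $e(A^{(0)})\le cTmr\lambda^2$ satisfies*
$$
\mathcal E(\bar A^{(T)})\ge c\,m\,r\lambda^2,\qquad|\bar A^{(T)}-A_\star|_2^2\ge c\,m^2r\lambda^2 .
$$

For $T\ge\log n$ and a start with $e(A^{(0)})=O(r\lambda^2)$, the two bounds on the excess risk match. Taking $\lambda=C_0\delta$ gives the formula in the abstract. The lower bound applies even to a path started at $A_\star$.

When $b=\infty$, the risk eventually saturates at $\min\{r(n/N)^{3/4},\sqrt{rn/N}\}$. In particular, the refinement ends at the slow rate whenever $N\le r^2n$. Its Frobenius error is then bounded away from zero.

Since the damage consists of spikes, one might hope to remove it at the end. Let $\operatorname{clip}$ denote entrywise projection onto $[-1,1]$.

**Theorem 3 (Clipping the output).** *Assume (C1)–(C4), uniform sampling and $b=\infty$. Suppose that $\mathbb P(|\varepsilon|>x)\le C_1/x$ for all $x>0$, and let constants also depend on $C_1$. If $r\ge2$ and $\lambda r^6\log n\le c$, there is $A_\star\in\mathcal A_r$ for which, w.h.p., every path satisfies*
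$$
\liminf_{T\to\infty}|\operatorname{clip}(\bar A^{(T)})-A_\star|_2^2\ge c\,r^{\log_34}\lambda^2 .
$$

Here $\log_34>1.26$, and the tail condition covers Gaussian and Cauchy noise.

Applied to constant paths, all three theorems describe the median estimator (2.1) with $\lambda'=\lambda/\eta$, for any $\eta$ allowed by (C3). Lemma 3 below shows that $\widehat A$ is an admissible start. In Theorem 2 one takes $T=n^{10}$, which has the effect of $T=\infty$.

### 3.1 Main Lemma and Proof Outline

The objective in (2.2) is strongly convex for the seminorm $|\cdot|_N$. Hence, for every $B\in\mathcal B(b)$,
$$
\tfrac12|A^{(t)}-B|_N^2-\tfrac12|A^{(t-1)}-B|_N^2+\lambda(\|A^{(t)}\|_*-\|B\|_*)\le Q_t(B),\tag{3.1}
$$
where
$$
Q_t(B)=\frac{\eta_t}N\sum_ks_{t,k}(A^{(t)}-B)(X_k)-\tfrac12|A^{(t)}-A^{(t-1)}|_N^2 .
$$
The difficulty is that the signs are discontinuous functions of an iterate that depends on all the data.

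Let $h_M(x)=x^2/2$ for $|x|\le M$ and $h_M(x)=M|x|-M^2/2$ otherwise. Put $H(G)=n^{-2}\sum_{i,j}h_1(G_{ij})$. Conditions (C1) and (C2) give $\rho\asymp h_1$ and $\mathcal E(A)\asymp H(A-A_\star)$.

A pair of orthogonal projectors $(\Pi_1,\Pi_2)$, each of rank at most $r$, is *$\sigma$-spread* if all their diagonal entries are at most $1/(n\sigma^2)$. Given such a pair, write
$$
G^\perp=(I-\Pi_1)G(I-\Pi_2),\qquad G^\parallel=G-G^\perp .
$$
The *trivial pair* $(0,0)$ is $\sigma$-spread for every $\sigma$.

**Lemma 1.** *There are constants $c_1\in(0,1]$ and $K\ge1$ with the following property. Fix a matrix $B$, a number $\gamma\in(0,1]$, and a $\sigma$-spread pair with $\sigma\ge K\delta\sqrt{\log n}/\gamma$. Put*
$$
D=B-A_\star,\qquad G_t=A^{(t)}-B,\qquad\Theta(G)=\gamma H(G)+K\delta\|G^\perp\|_* .
$$
*W.h.p., every refinement step with $G_{t-1},G_t\in\mathcal B(n^7)$ satisfies*
$$
\begin{aligned}
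Q_t(B)\le{}&-\eta_t\sum_{i,j}\pi_{ij}\rho'(D_{ij})G_{t,ij}-c_1H(G_t\mathbf 1_{\{D=0\}})\\
&+\Theta(G_{t-1})+\Theta(G_t)+Kr\delta^2/\gamma .
\end{aligned}
$$

To prove this, we bound each sign by a difference quotient of the loss. The quotient is Lipschitz, and the negative quadratic term in $Q_t$ absorbs its bias.

The upper bounds follow by taking $B=A_\star$ and summing over $t$. The lower bounds use a spiked matrix $B$ in (3.1).

## 4 Examples

This section constructs the hard instances. Both use disjoint groups of indices: small groups of size $g_1$, and equally many large groups of size $g_2$. The columns of $U_1$ and $U_2$ are the unit-length indicators of the small and large groups, respectively. The *corner* consists of the entries whose row and column both belong to small groups.

### 4.1 Growing Spikes

Let $d=4^p$ be the largest power of four with $2d\le r$. Put $\mu=c_2\lambda$ and $\sigma=c_3m\lambda$, for small constants $c_2,c_3$. Let $q=4^{p'}\ge1$ be the least power of four with $q\ge4d^2\mu^2$, and put $\alpha=\mu/\sqrt q$. By (C4),
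$$
q\le d,\qquad\min\{\mu,1/(4d)\}\le\alpha\le1/(2d).
$$
Take $d$ groups of each kind, with $g_1=\lfloor\alpha n\rfloor$ and $g_2=\lfloor n/(2d)\rfloor$. Both sizes are positive for large $C_0$, because $\delta\ge n^{-1/2}$.

Let $\Omega$ be the $4\times4$ matrix of left multiplication by the quaternion $(-1+\mathrm i+\mathrm j+\mathrm k)/2$. It is orthogonal, has entries $\pm1/2$, and satisfies $\Omega^2=\Omega^\top$. Define the orthogonal matrices
$$
O_1=\Omega^{\otimes p'}\otimes I_4^{\otimes(p-p')},\qquad O_2=\Omega^{\otimes p},\qquad O_3=O_2O_1^\top O_2 .
$$
All entries of $O_2$ and $O_3$ are $\pm d^{-1/2}$. Each row of $O_1$ has $q$ nonzero entries, equal to $\pm q^{-1/2}$.

For a $2\times2$ matrix $Z$, put
$$
\mathcal M(Z)=n\,(U_1\ \ U_2)\begin{pmatrix}z_{11}O_1&z_{12}O_2\\z_{21}O_2&z_{22}O_3\end{pmatrix}(U_1\ \ U_2)^\top .
$$
The middle factor equals $\operatorname{diag}(O_1,O_2)(Z\otimes I_d)\operatorname{diag}(I_d,O_1^\top O_2)$. So $\mathcal M(Z)/n$ has the singular values of $Z$, each repeated $d$ times. The entries of its four blocks are bounded by
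$$
2|z_{11}|/\mu,\qquad|z_{12}|\sqrt{8/\alpha},\qquad|z_{21}|\sqrt{8/\alpha},\qquad4|z_{22}|\sqrt d .\tag{4.1}
$$
Set
$$
A_\star=\sigma\mathcal M\begin{pmatrix}0&1\\1&2\end{pmatrix},\qquad B=\sigma\mathcal M\begin{pmatrix}1/2&1\\1&2\end{pmatrix}.
$$
We have $\sigma\le c_3\min\{b\lambda,\sqrt\lambda,r^{-1/2}\}$. If $c_3$ is small in terms of $c_2$, (4.1) gives $A_\star\in\mathcal A_r$ and $B\in\mathcal B(b)$. Moreover,
$$
\|A_\star\|_*=2\sqrt2\,d\sigma,\qquad\|B\|_*=2.5\,d\sigma,\qquad|B-A_\star|_\infty\le\sigma/\mu ,\tag{4.2}
$$
and $B-A_\star$ is supported on a fraction at most $d\mu^2$ of the entries.

### 4.2 Spikes That Survive Clipping

To survive clipping, the spikes must occupy many entries. This is possible when their signs nearly cancel.

Let $d=3^p$ be the largest power of three with $2d\le r$, and put $q=4^p$. Let
$$
P=(I_4-\tfrac14\mathbf 1\mathbf 1^\top)^{\otimes p}.
$$
This is a $q\times q$ projector of rank $d$, with $1/q\le|P_{ij}|\le1$. Its sign pattern is the Hadamard matrix $(2I_4-\mathbf 1\mathbf 1^\top)^{\otimes p}$, whose largest singular value is $\sqrt q$.

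Take $q$ groups of each kind, with $g_1=\lfloor c_2\lambda n/\sqrt q\rfloor$ and $g_2=\lfloor n/(2q)\rfloor$. Under the hypotheses of Theorem 3, $1\le g_1\le g_2$ for large $n$. Put
$$
\beta=qg_1/n\asymp\lambda\sqrt q,\qquad\sigma=\sqrt{g_1g_2}/n\asymp\lambda^{1/2}q^{-3/4},
$$
$$
B=n\sigma(\tfrac14U_1+U_2)P(\tfrac14U_1+U_2)^\top .
$$
Let $A_\star$ be $B$ with its corner set to zero. Then $A_\star\in\mathcal A_r$, and the corner holds a fraction $\beta^2\asymp r^{\log_34}\lambda^2$ of the entries. With $D=B-A_\star$,
$$
|D_{ij}|\ge\frac{\sigma}{16\beta}\ \text{ on the corner},\qquad\|\operatorname{sign}D\|=\frac\beta{\sqrt q}\le c_2\lambda .\tag{4.3}
$$

## 5 Conclusion

With a tight entrywise bound, the pseudo-data refinement needs neither an initial estimator nor a careful stopping rule. With a loose bound, the number of rounds takes over the role of the bound, and the worst-case risk grows in proportion to it. The bound has to act inside the iteration, since clipping the output is not enough.

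Some questions remain open. Our bounds can differ by a logarithmic factor when $T<\log n$, and we have no upper bound matching Theorem 3. We have also not analyzed penalties below the noise level or the untruncated kernel estimate of $f(0)$.

## Appendix A: Proofs

We may assume that $n$ is large and that $C_0\ge8K$. We use four published results. Below, $\zeta_k$ and $\zeta_k'$ are independent Rademacher variables, and $P_N$ is the empirical mean.

**(T1)** (Bandeira and van Handel, 2016.) If an $n\times n$ matrix has independent $N(0,v_{ij})$ entries, its expected largest singular value is at most
$$
C\Big\{\max_i\Big(\sum_jv_{ij}\Big)^{1/2}+\max_j\Big(\sum_iv_{ij}\Big)^{1/2}+\max_{i,j}(v_{ij}\log n)^{1/2}\Big\}.
$$

**(T2)** (Maurer, 2016.) If each $\phi_k:\mathbb R^2\to\mathbb R$ is $L$-Lipschitz, then for suprema over any set of sequences $(x_k,y_k)_k$,
$$
\mathbb E\sup\sum_k\zeta_k\phi_k(x_k,y_k)\le\sqrt2L\,\mathbb E\sup\sum_k(\zeta_kx_k+\zeta'_ky_k).
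$$

**(T3)** (Bousquet, 2002.) Let $Z=\sup_g(P_N-\mathbb E)g$ over a separable class with $|g|\le R$ and $\mathbb Eg^2\le v$. With probability at least $1-e^{-x}$,
$$
Z\le2\mathbb EZ+C\sqrt{vx/N}+CRx/N .
$$

**(T4)** (Tropp, 2012.) Let $Z_k$ be independent centered matrices with at most $n$ rows and columns and operator norm at most $R$. Let $v$ bound the operator norms of $\sum\mathbb EZ_kZ_k^\top$ and $\sum\mathbb EZ_k^\top Z_k$. With probability at least $1-n^{-4}$, the operator norm of $\sum Z_k$ is at most $C(\sqrt{v\log n}+R\log n)$.

We also need two elementary inequalities. Splitting the entries at $|G_{ij}|=1$ gives
$$
|\langle M,G\rangle|\le|M|_2\sqrt{2H(G)}+2|M|_\infty H(G).\tag{A.1}
$$
Next, let $A/n=U\Lambda V^\top$ be a compact singular value decomposition, and call $W=nUV^\top$ the *polar factor* of $A$. For the pair $(UU^\top,VV^\top)$, the subgradient inequality gives
$$
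\|A+G\|_*-\|A\|_*\ge\langle W,G\rangle+\|G^\perp\|_*\ge\|G\|_*-3\sqrt{\operatorname{rank}A}\,|G|_2 .\tag{A.2}
$$

### A.1 Proof of Lemma 1

**Lemma 2.** *Let $\phi(X,\varepsilon;x,y)$ be $L$-Lipschitz in $(x,y)$ and vanish at $(0,0)$. Let $\gamma,\sigma,\Theta$ be as in Lemma 1, with $K$ large in terms of $L$ and $\bar c$. W.h.p., for all $G,G'\in\mathcal B(n^7)$,*
$$
(P_N-\mathbb E)\phi(X,\varepsilon;G(X),G'(X))\le\Theta(G)+\Theta(G')+Kr\delta^2/\gamma .
$$

*Proof.* Put $u_0=Kr\delta^2/\gamma$. For $u\ge u_0$, let $Z_u$ be the supremum of the left side over $\Theta(G)+\Theta(G')\le u$. In this proof $C$ does not depend on $K$.

*Expectation.* Let $\Sigma=n^2N^{-1}\sum_k\zeta_kX_k$. The expected largest number of observations in a row or column is $O(N/n)$. For a single entry it is $O(N/n^2+\log n)$. Replacing the signs by Gaussians and applying (T1) conditionally on the design gives $\mathbb E\|\Sigma\|\le C\delta$. It follows that $\mathbb E|\Sigma^\parallel|_2\le C\sqrt r\,\delta$.

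The squared Frobenius norm of $(e_ie_j^\top)^\parallel$ is at most $2/(n\sigma^2)$, and so is the absolute value of each of its entries. Hence each entry of $\Sigma^\parallel$ is a sum of independent centered terms bounded by $2\delta^2/\sigma^2$, with total variance at most $C\delta^2/\sigma^2$. Bernstein's inequality gives $\mathbb E|\Sigma^\parallel|_\infty\le C\gamma/K$.

Now $\langle\Sigma,G\rangle\le\|\Sigma\|\|G^\perp\|_*+\langle\Sigma^\parallel,G\rangle$. Symmetrization, (T2) and (A.1) therefore yield
$$
\mathbb EZ_u\le C\big\{u/K+\sqrt{r\delta^2u/\gamma}\big\}\le Cu/\sqrt K .
$$

*Concentration.* Suppose that $\Theta(G)\le u$. Applying (A.1) with $M=n^2(e_ie_j^\top)^\parallel$, and then with $M=G^\parallel$, gives
$$
|G^\parallel|_\infty\le1+\frac{5nu}{\gamma\sigma^2},\qquad|G^\parallel|_2^2\le(2+4|G^\parallel|_\infty)\frac u\gamma .
$$
Also $|G^\perp|_2\le u/(K\delta)$ and $|G^\perp|_\infty\le nu/(K\delta)$. Using $\delta\log n\le1$, $(\log n)/N\le\gamma u/K$ and the bound on $\sigma$, we obtain
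$$
|G|_\infty\frac{\log n}N\le\frac{Cu}K,\qquad|G|_2^2\frac{\log n}N\le\frac{Cu^2}K .
$$
By (T3), $Z_u\le u/2$ with probability at least $1-n^{-2}$ when $K$ is large. Only $O(\log n)$ levels $u=2^ju_0$ are needed to cover $\mathcal B(n^7)$. A union bound over these levels proves the lemma. ∎

*Proof of Lemma 1.* Choose $\eta'\in(\bar\eta,1/\bar f)$ and then $\tau\in(0,1/2)$ with $(1-\tau)\eta'>\bar\eta$. Put $M=2\eta'$ and $\ell(x)=|\varepsilon-D(X)-x|$. Define
$$
\phi(x,y)=\frac{\ell(x-\tau y)-\ell(x)}\tau-\frac{h_M(x-y)}{\bar\eta}.
$$
This function vanishes at the origin and has a bounded Lipschitz constant.

For observation $k$, take $x=G_{t-1}(X_k)$ and $y=G_t(X_k)$. Since $-s_{t,k}\in\partial\ell(x)$, the difference quotient is at least $s_{t,k}y$. Therefore $Q_t(B)\le\eta_tP_N\phi$.

We now bound the conditional mean of $\phi$ given $X$, for fixed $x$ and $y$. Write $a=D(X)$ and
$$
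\omega(x)=\rho(a+x)-\rho(a)-\rho'(a)x .
$$
This function is convex, with $|\omega'|\le2$ and $\omega'(z)^2\le2\bar fz\omega'(z)$. Put $z=x-\tau y$ and $w=x-y$, so that $(1-\tau)y=z-w$. By convexity,
$$
\frac{\omega(z)-\omega(x)}\tau\le-y\omega'(z)=\frac{w\omega'(z)-z\omega'(z)}{1-\tau}.
$$
We have $wv\le h_M(w)+v^2/2$ whenever $|v|\le M$. Taking $v=\eta'\omega'(z)$ gives
$$
w\omega'(z)\le h_M(w)/\eta'+\eta'\bar fz\omega'(z).
$$
The choices of $\eta'$ and $\tau$ now imply
$$
\mathbb E(\phi\mid X)\le-\rho'(a)y-c\{z\omega'(z)+h_M(w)\}.
$$
The expression in braces is always nonnegative. If $a=0$, then $z\omega'(z)\ge\rho(z)\ge ch_1(z)$, so the expression is at least $ch_1(y)$. Average over $X$ and apply Lemma 2 to $\bar\eta\phi$. ∎

### A.2 Proof of Theorem 1

Throughout the remaining proofs, put
$$
\Phi_t=\tfrac12|G_t|_N^2+\Theta(G_t).
$$
Apply (3.1) and Lemma 1 with $B=A_\star$ and $\gamma=c_1/4$. Since $\rho'(0)=0$, we get
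$$
\Phi_t-\Phi_{t-1}+\tfrac{c_1}2H(G_t)+\lambda(\|A^{(t)}\|_*-\|A_\star\|_*)\le\tfrac\lambda4\|G_t^\perp\|_*+Cr\delta^2 .\tag{A.3}
$$

Take the trivial pair and suppose that $b\le n^6$. By (A.2) and the triangle inequality,
$$
\|A^{(t)}\|_*-\|A_\star\|_*\ge\|G_t\|_*-3\sqrt r\min\{|G_t|_2,1\}.
$$
Also $|G_t|_2^2\le4bH(G_t)$, because $|G_t|_\infty\le2b$. Consequently,
$$
\Phi_t-\Phi_{t-1}+\tfrac{c_1}4H(G_t)+\tfrac\lambda2\|G_t\|_*\le C\min\{br\lambda^2,\sqrt r\lambda\}.\tag{A.4}
$$

Now let $b=1$. Lemma 2 with $\phi=h_2(x)$ gives $|G|_N^2\le C\{H(G)+\delta\|G\|_*+r\delta^2\}$ on $\mathcal B(2)$. Thus (A.4) implies
$$
(1+c)\Phi_t\le\Phi_{t-1}+Cr\lambda^2,\qquad e(A^{(t)})\le C(\Phi_{t-1}+r\lambda^2).
$$
Comparing $A^{(1)}$ with the zero matrix in (2.2) gives $\lambda\|A^{(1)}\|_*\le C$. Hence $\Phi_1$ and $e(A^{(1)})$ are bounded by a constant for every start in $\mathcal B(1)$. Iterating proves the theorem. ∎

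The next lemma lets us assume $b\le n^6$ from now on.

**Lemma 3.** *W.h.p., the paths and the minimizers of (2.1) for any $b\ge n^6$ coincide with those for $b=n^6$. For every $b\ge1$, all minimizers of (2.1) lie in $\mathcal B(n^2)$.*

*Proof.* First let $b\le n^6$. By (A.4), either $\Phi_t<\Phi_{t-1}$ or $\|G_t\|_*\le C\sqrt r$. In the second case, $|G_t|_\infty\le Cn^{3/2}$ and $\Phi_t\le Cn^3$. A minimizer of (2.1) is a fixed point, so it falls under the second case.

Along any path, $\Phi_0\le Cn^4$, and so $\Phi_t\le Cn^4$ for all $t$. It follows that $|G_t|_\infty\le n\Phi_t/\delta\le Cn^{11/2}$.

Thus all minimizers over $\mathcal B(n^6)$ are interior points, both for (2.1) and at every step of (2.2). By convexity, enlarging the box does not change the set of minimizers. Induction on $t$ finishes the proof. ∎

### A.3 Proof of Theorem 2(i)

**Lemma 4.** *Let $W$ be the polar factor of a fixed matrix whose singular projectors are $\sigma$-spread, with $\sigma=K_1\delta\log n$ and $K_1$ a large constant. W.h.p., for all $G\in\mathcal B(n^7)$,*
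$$
|\langle W,G\rangle|\le C\sqrt r\,|G|_N+\tfrac14\|G^\perp\|_*+r\lambda .
$$

*Proof.* For the purpose of the proof, form $J=\lceil5\log n\rceil$ disjoint batches of observations, of sizes $N_j=\lfloor\frac N2\max(2^{-j},1/J)\rfloor$. Put
$$
\mathcal R_jM=\frac1{N_j}\sum_{k\in\text{batch }j}\frac{M(X_k)}{\pi(X_k)}X_k ,
$$
where $\pi(e_ie_l^\top)=\pi_{il}$.

Let $\operatorname{rms}(M)$ be the largest root mean square of a row or column of $M$. Put $[M]=\max\{\|M\|,\sigma\operatorname{rms}(M)\}$, so that $[W]\le1$. If $M=M^\parallel$, then $M=\Pi_1M+M\Pi_2-\Pi_1M\Pi_2$, and Cauchy–Schwarz gives $|M|_\infty\le3[M]/\sigma^2$.

Fix such an $M$, independent of batch $j$. Put $E=M-\mathcal R_jM$ and $\delta_j^2=n(\log n)/N_j\le C\delta^2\log^2n$. Apply (T4) to $E$, to each row of $E\Pi_2$, and to each column of $\Pi_1E$. The columns of the projectors have length at most $1/(\sigma\sqrt n)$. Hence $\|E\|$, and $\sigma$ times the root mean square of each of these rows and columns, are at most
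$$
C\{\delta_j\operatorname{rms}(M)+\delta_j^2|M|_\infty\}\le C[M]/K_1 .
$$
The rows of $E^\parallel-E\Pi_2=\Pi_1E(I-\Pi_2)$ have root mean square at most $\|E\|/\sigma$. The same holds for the columns of $E^\parallel-\Pi_1E$. For large $K_1$, both $\|E\|$ and $[E^\parallel]$ are therefore at most $[M]/8$.

Bernstein's inequality and $N\le n^2$ also give
$$
\frac1{N_j}\sum_{k\in\text{batch }j}M(X_k)^2\le C|M|_2^2+C|M|_\infty^2\frac{\log n}{N_j}\le Cr[M]^2 .
$$
Thus $|\langle\mathcal R_jM,G\rangle|\le C\sqrt r\,[M]\,2^{j/2}|G|_N$ for all $G$.

Set $W_0=W$, $E_j=W_{j-1}-\mathcal R_jW_{j-1}$ and $W_j=E_j^\parallel$. W.h.p., $\|E_j\|$ and $[W_j]$ are at most $8^{-j}$ for every $j\le J$. The lemma follows from the identity
$$
\langle W,G\rangle=\sum_{j\le J}\langle\mathcal R_jW_{j-1},G\rangle+\sum_{j\le J}\langle E_j,G^\perp\rangle+\langle W_J,G\rangle
$$
and the bound $|W_J|_2\le\sqrt{2r}\,n^{-10}$. ∎

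*Proof of Theorem 2(i).* The first inequality holds by convexity. For the second, we prove one bound for each term in the minimum. In every case, $\Phi_0\le Ce(A^{(0)})$.

Summing (A.4) gives the bounds $br\lambda^2$ and $\sqrt r\lambda$.

For the other two, let $A'$ retain the singular components of $A_\star$ for which the singular value of $A_\star/n$ is at least $\sigma$. Then $\|A_\star-A'\|_*\le r\sigma$. Every row and column of $A_\star$ has squared length at most $n$, so the singular projectors of $A'$ are $\sigma$-spread. Use this pair, and let $W$ be the polar factor of $A'$. Then (A.2) and (A.3) give
$$
\Phi_t-\Phi_{t-1}+\tfrac{c_1}2H(G_t)+\tfrac\lambda2\|G_t^\perp\|_*\le\lambda|\langle W,G_t\rangle|+2r\lambda\sigma+Cr\delta^2 .\tag{A.5}
$$

First take $\sigma=K_1\sqrt\lambda$. Lemma 1 applies because $\delta\log n\le1$. We have $|W|_2\le\sqrt r$ and $|W|_\infty\le\sigma^{-2}$. For large $K_1$, (A.1) gives
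$$
\lambda|\langle W,G_t\rangle|\le\tfrac{c_1}4H(G_t)+Cr\lambda^2 .
$$
Summing (A.5) yields the bound $r\lambda^{3/2}$.

Finally take $\sigma=K_1\delta\log n$. Use Lemma 4 together with $C\lambda\sqrt r|G_t|_N\le\Phi_t/(2T)+C'Tr\lambda^2$. For every $t\le T$, summing (A.5) gives
$$
\Phi_t+\frac{c_1}2\sum_{j\le t}H(G_j)\le\Phi_0+\frac12\max_{j\le T}\Phi_j+CT(T+\log n)r\lambda^2 .
$$
Maximizing over $t$ bounds $\max_j\Phi_j$. Taking $t=T$ then yields the bound $(T+\log n)r\lambda^2$. ∎

### A.4 Proof of Theorem 2(ii)

Use the matrices of Section 4.1, with $D=B-A_\star$. Take $C_0\ge1/c_2$, so that $Nd\mu^2\ge n$. By Chernoff's bound, w.h.p. at most $2\bar cNd\mu^2$ observations fall in the support of $D$. By (4.2),
$$
P_N|D(X)|\le Cd\sigma\mu,\qquad|D|_N^2\le Cd\sigma^2 .
$$
In particular, $Q_t(B)\le Q_t(A_\star)+Cd\sigma\mu$.

Apply Lemma 1 with reference matrix $A_\star$, the trivial pair and $\gamma=c_1/4$. It gives
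$$
\sum_{t\le T}Q_t(A_\star)\le Ce(A^{(0)})+2K\delta\sum_{t\le T}\|A^{(t)}-A_\star\|_*+CTr\delta^2 .
$$
Put $\nu=T^{-1}\sum_{t\le T}\|A^{(t)}\|_*$. Sum (3.1) for the spiked matrix $B$ and divide by $T\lambda d\sigma$. Since $d\ge r/8$ and $1\le m\le T$, we obtain
$$
\Big(1-\frac{2K}{C_0}\Big)\frac\nu{d\sigma}\le2.5+C\Big\{c_2+c_3+\frac1{C_0}+\frac1{c_3C_0^2}+\frac{e(A^{(0)})}{c_3Tmr\lambda^2}\Big\}.
$$
Here $C$ does not depend on $c_2$, $c_3$ or $C_0$. Choose $c_2$ small, then $c_3$ small, then $C_0$ large. Finally choose the constant in the hypothesis on $e(A^{(0)})$ small. This gives $\|\bar A^{(T)}\|_*\le\nu\le2.6\,d\sigma$.

Let $W$ be the polar factor of $A_\star$, and put $G=\bar A^{(T)}-A_\star$. By (A.2) and (4.2),
$$
|\langle W,G\rangle|\ge0.2\,d\sigma .
$$
Since $|W|_2^2=2d$, this proves $|G|_2^2\ge cd\sigma^2\ge cm^2r\lambda^2$.

Moreover, $W=\mathcal M(Z)$ for an orthogonal $2\times2$ matrix $Z$, so (4.1) gives $|W|_\infty\le C/\mu$. By (A.1),
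$$
H(G)\ge c\min\{d\sigma^2,d\sigma\mu\}\ge cmr\lambda^2 .\qquad∎
$$

### A.5 Proof of Theorem 3

Use the matrices of Section 4.2, with $c_2=\min\{1,1/(32\bar\eta)\}$. We show that the average of the path is close to $B$ on the corner.

Put $\xi=(\lambda r^6\log n)^{1/2}$, which is small by hypothesis. Since $q\le r^{1.27}$, each of the quantities
$$
\frac{\beta^2}{\lambda\sigma},\qquad\frac{r\beta}\sigma,\qquad\frac{\lambda\sqrt{q\log n}}\sigma,\qquad q\sqrt{g_1/g_2}\tag{A.6}
$$
is at most $C\xi$.

Let $\Pi$ project onto the range of $B$. The pair $(\Pi,\Pi)$ is $\sigma$-spread, and the polar factor of $B$ is $W=16B/(17\sigma)$. Subscripts "in" and "out" denote restriction to the corner and to its complement. Write $H_{\rm out}=H(G_{\rm out})$.

*Step 1: the corner is controlled by the other entries.* Let $R=\frac14U_2PU_1^\top$. Let $S$ be the coordinate projector onto the small groups, minus $R$. Then $\Pi S=0$.

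Suppose that $M$ is supported on the corner. Then $\langle SMS^\top,G\rangle\le2\|M\|\|G^\perp\|_*$. The remainder
$$
M'=M-SMS^\top=RM+MR^\top-RMR^\top
$$
vanishes on the corner and satisfies $|M'|_2\le C\sqrt r\|M\|$. The absolute row sums of $R$ are at most $\sqrt{qg_1/g_2}$. By (A.6), $|M'|_\infty\le C\xi q^{-1/2}|M|_\infty$. So (A.1) gives
$$
\langle M,G\rangle\le2\|M\|\|G^\perp\|_*+C\|M\|\sqrt{rH_{\rm out}}+C\xi q^{-1/2}|M|_\infty H_{\rm out}.\tag{A.7}
$$
Put $\Psi(G)=H_{\rm out}+\lambda\|G^\perp\|_*+r\lambda^2$. Take $M=\operatorname{sign}(G_{\rm in})$, for which $\|M\|\le\beta$. This yields
$$
|G_{\rm in}|_1\le C\sqrt q\,\Psi(G),\qquad H(G)\le C\sqrt q\,\Psi(G).\tag{A.8}
$$

*Step 2: the loss barely resists the spikes.* The tail condition and (4.3) give $|\rho'(D_{ij})-\operatorname{sign}D_{ij}|\le C\beta/\sigma$ on the corner. Hence
$$
\|\rho'(D)\|\le c_2\lambda+C\beta^2/\sigma\le(c_2+C\xi)\lambda .
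$$
Also $\|W_{\rm in}\|\le1/16$ and $|W_{\rm in}|_\infty\le n/g_1$. For small $\xi$, the matrix $M_t=-\lambda W_{\rm in}-\eta_t\rho'(D)$ therefore satisfies $\|M_t\|\le\lambda/8$ and $|M_t|_\infty\le C\sqrt q$.

Outside the corner, $|W_{\rm out}|_2\le\sqrt r$ and $\lambda|W_{\rm out}|_\infty\le\lambda/\sigma\le C\xi$. Combining (A.7) with (A.1) gives
$$
-\langle\lambda W+\eta_t\rho'(D),G\rangle\le\tfrac\lambda4\|G^\perp\|_*+\tfrac{c_1}2H_{\rm out}+Cr\lambda^2 .\tag{A.9}
$$

*Step 3: the path follows the spikes.* Apply Lemma 1 at $B$ with $\gamma=c_4/\sqrt q$, where $c_4$ is a small constant. By (A.6), the hypothesis on $\sigma$ holds once $\xi$ is small in terms of $c_4$. The set $\{D=0\}$ is the complement of the corner.

By (A.8), $2\Theta(G)\le Cc_4\Psi(G)+\frac\lambda4\|G^\perp\|_*$. Together with (3.1), (A.2) and (A.9), this gives, for $G_t=A^{(t)}-B$,
$$
\Phi_t-\Phi_{t-1}+c\,\Psi(G_t)\le C\sqrt q\,r\lambda^2 .
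$$
Sum over $t$ and use (A.8). For all large $T$,
$$
|(\bar A^{(T)}-B)_{\rm in}|_1\le Cqr\lambda^2\le Cr\beta^2 .
$$
By Markov's inequality, $|\bar A^{(T)}_{ij}-B_{ij}|\le Cr$ on at least half of the corner. On the corner, (4.3) and (A.6) give $|B_{ij}|\ge cr/\xi$, while $A_{\star,ij}=0$. For small $\xi$, the clipped estimate thus has error one on at least half of the corner. Its squared error is at least $\beta^2/2\ge cr^{\log_34}\lambda^2$. ∎

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40.

Alquier, P., Cottet, V. and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.* 47.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

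Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.

Candès, E. J., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? *J. ACM* 58.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21.

Chen, X., Liu, W., Mao, X. and Yang, Z. (2020). Distributed high-dimensional regression under a quantile loss function. *J. Mach. Learn. Res.* 21.

Chen, Y. (2015). Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory* 61.

Elsener, A. and van de Geer, S. (2018). Robust low-rank matrix estimation. *Ann. Statist.* 46.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65.

Foygel, R. and Srebro, N. (2011). Concentration-based guarantees for low-rank matrix reconstruction. *COLT*.

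Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.

Liu, D. and Weng, H. (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

Liu, W., Mao, X. and Wong, R. K. W. (2020). Median matrix completion: from embarrassment to optimality. arXiv:2006.10400.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.

Mazumder, R., Hastie, T. and Tibshirani, R. (2010). Spectral regularization algorithms for learning large incomplete matrices. *J. Mach. Learn. Res.* 11.

Shen, Y., Li, J., Cai, J.-F. and Xia, D. (2023). Computationally efficient and statistically optimal robust high-dimensional linear regression. arXiv:2305.06199.

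Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wong, R. K. W. and Lee, T. C. M. (2017). Matrix completion with noisy entries and outliers. *J. Mach. Learn. Res.* 18.
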